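# Certified Global Optimality for Compact Separable Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separable dictionary learning represents matrix-valued signals as $\Gamma C_t\Psi^\top$ with sparse coefficients $C_t$. Schwab, Haeffele, Vidal and Charon gave a certificate of global optimality for this non-convex problem, but it compares a candidate with dictionaries of unlimited size. It therefore rejects every solution in which a signal pairs one atom with two non-parallel atoms of the other dictionary. We give a certificate for dictionaries of prescribed size, which may be overcomplete. It assumes no generative model and is checked with singular values, inner products and counts. A stationary point that passes the test is the unique global minimizer, up to signs and permutations. It remains so among dictionaries of all sizes when each atom carries a small price. At other points that pass, the squared gradient bounds the gap to the global minimum. The thresholds do not depend on the dimensions or on the total number of nonzero coefficients, and classical dictionary learning is a special case. For sparse data with random signs, we prove that a locally initialized alternating iteration converges to a certified minimizer. For noiseless data with random supports, we obtain certified global optimization in polynomial time, with up to $r^{1-\nu}$ nonzeros per signal for dictionaries of $r$ atoms.

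## 1. Introduction

Finding a sparse representation of a signal in a given dictionary by $\ell_1$ regularization is a convex problem. Its solution comes with a proof of optimality, obtained by correlating the residual with the atoms. When the dictionary is also learned, convexity is lost, and a user who has computed a good dictionary has in general no way to tell whether a better one exists.

### 1.1. Dictionary learning

Given signals $y_1,\dots,y_T$ and a number $r$ of atoms, the classical problem is
$$\min_{D,\{w_t\}}\ \sum_{t=1}^T \tfrac12\|y_t-Dw_t\|^2+\lambda\|w_t\|_1\quad\text{s.t.}\quad \|D_i\|\le1,\quad i=1,\dots,r. \tag{1.1}$$
Several kinds of guarantees are known for this problem and its variants.

- Under random models, $\ell_1$ objectives have a local minimum at or near the generating dictionary [8, 11, 12]. Global identifiability is known for a criterion that includes a volume term [21].
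- Efficient algorithms recover a generating dictionary [2, 5, 20]. They do not bound the minimum of (1.1).
- Deterministic conditions imply that an exact sparse factorization is unique [1, 6, 15].
- Global optimality can be characterized when $r$ is left free, or when the optimum agrees with that of the resulting convex problem [3, 13, 16].

To our knowledge, none of these gives an efficient test of global optimality for (1.1) when the restriction on $r$ matters.

### 1.2. Separable dictionary learning

For signals $S_t\in\mathbb R^{G\times V}$, such as the spatial-angular patches of diffusion MRI, one learns two dictionaries $\Gamma\in\mathbb R^{G\times r_1}$ and $\Psi\in\mathbb R^{V\times r_2}$ [14]. Their atoms $\gamma_i,\psi_j$ have norm at most one, and they minimize
$$F(\Gamma,\Psi)=\sum_{t=1}^T f_t(\Gamma,\Psi),\qquad f_t(\Gamma,\Psi)=\min_C\ \tfrac12\|S_t-\Gamma C\Psi^\top\|_F^2+\lambda\|C\|_1. \tag{1.2}$$
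The case $V=r_2=1$ is (1.1).

Shakeri, Sarwate and Bajwa [19] showed that a local minimum lies near the generating pair, with a sample bound of order $\max(Gr_1^3,Vr_2^3)$ at fixed accuracy; see also [10]. Schwab, Haeffele, Vidal and Charon [18] characterized the global minimizers when $r_1,r_2$ are free. They also showed that this problem is solved by shrinking the singular values of each $S_t$ separately. They emphasized that the dictionaries of interest are compact, with sizes comparable to $G,V$ and independent of $T$, and looked for such solutions experimentally. Their work leaves open how to certify a compact dictionary that is not also optimal among all sizes.

### 1.3. Paper contributions

Our main result, Theorem 3.3, is such a certificate. It applies when the atoms are incoherent and evenly used, no two are used together too often, and each scaled residual is close to the matrix predicted by the signs of its code. The relevant sparsity parameter is the number of nonzeros in a row or column of $C_t$. Their total number may be proportional to $r_1$, and most products $\gamma_i\psi_j^\top$ need never occur in the data.

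Section 2 recalls the certificate of [18] and explains its limitation. Section 3 proves the new one. Section 4 shows that an alternating iteration reaches a certified minimizer on sparse data. Section 5 gives a polynomial-time algorithm for random supports that needs no initial guess. The absolute constants in our exponents are large and have not been optimized.

## 2. Background

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_\infty$ for the largest absolute entry. The matrix $\Gamma_I$ consists of the columns of $\Gamma$ indexed by $I$.

### 2.1. Duality for sparse coding

Fix a candidate $(\Gamma,\Psi)$ with unit-norm atoms. Let $C_t=(c_{ijt})$ be optimal codes in (1.2), and put
$$X_t=\Gamma C_t\Psi^\top,\qquad W_t=(S_t-X_t)/\lambda .$$
Optimality of the codes means that $|\gamma_i^\top W_t\psi_j|\le1$ and $c_{ijt}\,\gamma_i^\top W_t\psi_j=|c_{ijt}|$ for all $i,j$.

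Let $(\Gamma',\Psi')$ be any other pair, and let $W'$ satisfy $\|\Gamma'^\top W'\Psi'\|_\infty\le1$. Weak duality gives $f_t(\Gamma',\Psi')\ge\lambda\langle W',S_t\rangle-\frac{\lambda^2}2\|W'\|_F^2$. Substituting $S_t=X_t+\lambda W_t$ and $\langle W_t,X_t\rangle=\|C_t\|_1$, we obtain
$$\frac{f_t(\Gamma',\Psi')-f_t(\Gamma,\Psi)}{\lambda}\ \ge\ \langle W'-W_t,X_t\rangle-\frac\lambda2\|W'-W_t\|_F^2. \tag{2.1}$$

### 2.2. Global optimality with unlimited sizes

The certificate of [18] requires $\|W_t\|\le1$ for all $t$. It allows the choice $W'=W_t$ in (2.1) for every competitor at once. This is a strong restriction.

**Proposition 2.1.** *If a row or column of $C_t$ has two nonzeros that correspond to non-parallel atoms, then $\|W_t\|>1$.*

*Proof.* If $c_{ijt},c_{ilt}$ have signs $z,z'$, then $\gamma_i^\top W_t(z\psi_j+z'\psi_l)=2>\|z\psi_j+z'\psi_l\|$. Columns are treated in the same way. ∎

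We will instead construct a different $W'$ for each competitor, and use the size of the competitor to bound the cost of doing so.

## 3. Global optimality for compact dictionaries

### 3.1. Admissible candidates and notation

For sets $\Omega_t\subseteq[r_1]\times[r_2]$, let $I_t$ and $J_t$ be the sets of their row and column indices, and put
$$m_1=\min_i|\{t:i\in I_t\}|,\qquad m_2=\min_j|\{t:j\in J_t\}|.$$

**Definition 3.1.** Dictionaries with unit-norm atoms and sets $\Omega_t$ form a *$(K,\epsilon)$-design* if $m_1,m_2\ge1$ and the following hold, together with their counterparts for $\Psi$, $J_t$, $m_2$ and columns.

- **(D1)** $\|\Gamma\|\le K$, each row of each $\Omega_t$ has at most $K$ elements, and each $i$ lies in at most $Km_1$ of the sets $I_t$.
- **(D2)** $\sum_{k\in I_t\setminus\{i\}}\langle\gamma_i,\gamma_k\rangle^2\le\epsilon^2$ for all $i$ and $t$.
- **(D3)** Any two distinct indices lie together in at most $\epsilon^2m_1$ of the sets $I_t$.

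For coherence $\mu$ and $|\Omega_t|\le s$, condition (D2) follows from $s\mu^2\le\epsilon^2$. Condition (D3) is an empirical form of the weak-correlation assumptions used in [2, 5].

**Definition 3.2.** A candidate with optimal codes $C_t$ is *$(K,\epsilon)$-admissible* if it forms a $(K,\epsilon)$-design with sets $\Omega_t\supseteq\operatorname{supp}C_t$ and the following hold.

- **(A1)** $\lambda\le K$ and $\|C_t\|_\infty\le K$. Moreover, $\sum_{t,j}|c_{ijt}|\ge m_1/K$ for all $i$, and $\sum_{t,i}|c_{ijt}|\ge m_2/K$ for all $j$.
- **(A2)** $\|W_t-\Gamma Z_t\Psi^\top\|\le\epsilon$ for all $t$, where $Z_t$ equals $\Gamma^\top W_t\Psi$ on $\Omega_t$ and zero elsewhere.

For $\Omega_t=\operatorname{supp}C_t$ we have $Z_t=\operatorname{sign}C_t$. Given the sets $\Omega_t$, checking admissibility takes $T+2$ spectral norms, two Gram matrices and some counting.

We measure non-stationarity by
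$$\mathcal E=\frac1{m_1}\sum_i\|g_i\|^2+\frac1{m_2}\sum_j\|g'_j\|^2,$$
where
$$g_i=(\mathrm{Id}-\gamma_i\gamma_i^\top)\sum_{t,j}c_{ijt}W_t\psi_j,\qquad g'_j=(\mathrm{Id}-\psi_j\psi_j^\top)\sum_{t,i}c_{ijt}W_t^\top\gamma_i .$$
The vectors $-\lambda g_i$ and $-\lambda g_j'$ are the gradients of the objective along the unit spheres. Thus $\mathcal E=0$ exactly at stationary points.

### 3.2. A global optimality criterion

**Theorem 3.3.** *There is an absolute constant $p$ with the following property. Let $K\ge2$, $\kappa=K^{-p}$ and $\epsilon\le\kappa^{13}$, and let $(\Gamma,\Psi)$ be $(K,\epsilon)$-admissible. Set $\pi_l=\kappa^{3/2}\lambda m_l$ for $l=1,2$. Then all dictionaries $\Gamma',\Psi'$, of any sizes $r_1',r_2'$, satisfy*
$$F(\Gamma',\Psi')+\pi_1r_1'+\pi_2r_2'\ \ge\ F(\Gamma,\Psi)+\pi_1r_1+\pi_2r_2-2K\lambda\,\mathcal E. \tag{3.1}$$
*If $\mathcal E=0$, equality holds only when $\Gamma'$ and $\Psi'$ are signed column permutations of $\Gamma$ and $\Psi$.*

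The competitor may be coherent, rank deficient or adapted to the samples. We assume only that its atoms have norm at most one.

Throughout, $O(y)$ denotes a scalar, vector or matrix of norm at most $K^cy$, where $c$ is an absolute constant independent of $p$. We take $p$ large, so that $O(\sqrt\kappa)$ is smaller than any fixed power of $1/K$ that we need. Put $\tau=\kappa^3$.

If $M$ is supported on $\Omega_t$, then the Schur test and (D2) give, for all $i,j$,
$$\|M\|\le K\|M\|_\infty,\qquad \gamma_i^\top\Gamma M\Psi^\top\psi_j=M_{ij}+O(\epsilon\|M\|_\infty). \tag{3.2}$$
Hence the Gram matrix of $\{\gamma_i\psi_j^\top\}_{(i,j)\in\Omega_t}$ is within $O(\epsilon)$ of the identity as an operator on $\ell_\infty$. Being symmetric, it is also that close in spectral norm.

**Matching the competitor to the candidate.** Let $a$ range over the atoms of $\Gamma'$, and set
$$\beta_i=\min\Big\{\kappa,\ 1-\max_a|\langle a,\gamma_i\rangle|\Big\},\qquad\sigma_i=1-\beta_i .$$
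Every index occurs in some $I_t$, so (D2) gives $|\langle\gamma_i,\gamma_k\rangle|\le\epsilon$ for $i\ne k$. A vector in the unit ball therefore has absolute correlation above $3/4$ with at most one $\gamma_i$.

If $\beta_i<\kappa$, let $a_i$ be an atom attaining the maximum, with its sign chosen so that $\langle a_i,\gamma_i\rangle>0$. These atoms are distinct. If $\beta_i=\kappa$, adjoin the atom $a_i=\sigma_i\gamma_i$ to $\Gamma'$, which cannot increase $F$. In both cases
$$a_i=\sigma_i(\gamma_i+h_i),\qquad h_i\perp\gamma_i,\qquad\|h_i\|^2\le3\beta_i .$$

Call the remaining atoms of $\Gamma'$ *extra*, and let $n_1$ be their number. They satisfy $|\langle a,\gamma_i\rangle|\le\sigma_i$ for all $i$. An index $i$ is *crowded* if $|\langle a,\gamma_i\rangle|>3/4$ for some extra atom. There are at most $n_1$ crowded indices.

Define $\beta_j'$, $\sigma_j'$, $b_j=\sigma'_j(\psi_j+h_j')$ and $n_2$ in the same way from $\Psi'$. Let $\chi_{ij}=1$ if $i$ or $j$ is crowded, and $\chi_{ij}=0$ otherwise. Put
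$$D=m_1\sum_i\beta_i+m_2\sum_j\beta_j',\qquad N=m_1n_1+m_2n_2 .$$
At most $\sum_i\beta_i/\kappa$ atoms were adjoined to $\Gamma'$, and similarly for $\Psi'$. The original sizes therefore satisfy
$$m_1(r_1'-r_1)+m_2(r_2'-r_2)\ge N-D/\kappa. \tag{3.3}$$

Next we single out the atoms that interact with several active atoms of one sample. For $i\in I_t$ let $w_{ti}=\Gamma_{I_t}^\top h_i$. The following atoms are called *ambiguous* for sample $t$:

- an atom $a_i$ with $i\in I_t$ and $\|w_{ti}\|>\tau$;
- an extra atom $a$ such that $\Gamma_{I_t}^\top a$ has norm above $\tau$ after its largest entry in absolute value is removed.

Define $w'_{tj}$ and the ambiguous atoms of $\Psi'$ likewise. Let $\ell_t$ be the total number of atoms that are ambiguous for $t$, and put
$$\eta_t=\sum_{i\in I_t}\|w_{ti}\|^2+\sum_{j\in J_t}\|w'_{tj}\|^2 .$$

**Lemma 3.4.** *We have $\sum_t\eta_t=O(\epsilon^2D)$ and $\sum_t\ell_t=O\big(\epsilon^2\tau^{-4}(D+N)\big)$.*

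*Proof.* Since $h_i\perp\gamma_i$, condition (D3) gives
$$\sum_{t:\,i\in I_t}\|w_{ti}\|^2\le\epsilon^2m_1\|\Gamma^\top h_i\|^2\le3K^2\epsilon^2m_1\beta_i .$$
This proves the first bound. At most $\eta_t/\tau^2$ of the atoms $a_i,b_j$ are ambiguous for $t$.

For an extra atom $a$, put $x_i=\langle a,\gamma_i\rangle^2$. If $a$ is ambiguous for $t$, then
$$\tau^4<\Big(\sum_{i\in I_t}x_i-\max_{i\in I_t}x_i\Big)^2\le\sum_{i,k\in I_t,\ i\ne k}x_ix_k .$$
By (D3), the sum of the right side over $t$ is at most $\epsilon^2m_1(\sum_ix_i)^2\le\epsilon^2m_1K^4$. So $a$ is ambiguous for at most $\epsilon^2m_1K^4/\tau^4$ samples. The same argument applies to $\Psi'$. ∎

We cannot discard the samples that have an ambiguous atom, since every sample may have many. The next lemma suppresses these atoms at a bounded cost for each, while every coordinate is either deleted or almost preserved.

**Lemma 3.5.** *Let $u_1,\dots,u_\ell\in\mathbb R^I$ have norm at most $K$. There are a set $L\subseteq I$ and an orthogonal projector $\Pi$ with $|L|\le\operatorname{rank}(\mathrm{Id}-\Pi)\le2K^2\ell/\tau^4$ such that*
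$$\|\Pi u_k\|\le\tau\ \text{ for all }k,\qquad \Pi e_i=0\ \text{ for }i\in L,\qquad\|\Pi e_i-e_i\|\le\tau\ \text{ for }i\notin L .$$

*Proof.* Let $U=\sum_ku_ku_k^\top$ and $L=\{i:U_{ii}>\tau^4\}$, so that $|L|\le K^2\ell/\tau^4$. Let $P$ project onto the coordinates outside $L$. Let $Q$ be the spectral projector of $PUP$ for the eigenvalues above $\tau^2$, and set $\Pi=P-Q$.

From $Q\preceq\tau^{-2}PUP$ we get $\operatorname{rank}Q\le K^2\ell/\tau^2$, and $\|Qe_i\|^2\le\tau^{-2}U_{ii}\le\tau^2$ for $i\notin L$. Finally, $\|\Pi u_k\|^2\le\|\Pi U\Pi\|\le\tau^2$. ∎

**The dual matrix.** Fix $t$ and drop it from the notation. If $\Omega$ is empty, we take $W'=W$, which is feasible by (A2). Otherwise, regard $Z$ as an $I\times J$ matrix. Apply Lemma 3.5 to the vectors $\Gamma_I^\top a$ of the ambiguous atoms of $\Gamma'$ to get $L,\Pi$. Obtain $L',\Pi'$ likewise from $\Psi'$. Put
$$k_t=\operatorname{rank}(\mathrm{Id}-\Pi)+\operatorname{rank}(\mathrm{Id}-\Pi'),\qquad\Omega^\circ=\{(i,j)\in\Omega:i\notin L,\ j\notin L'\}.$$
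For a matrix $A$ supported on $\Omega^\circ$, define
$$W'=W+\Gamma_IE\Psi_J^\top,\qquad E=\Pi(Z+A)\Pi'-Z .$$
As with the usual dual certificate for sparse coding [7], we determine $A$ by a linear system on the support.

**Lemma 3.6.** *There is a matrix $A$ with $\|A\|_\infty=O(\kappa)$ such that*
$$a_i^\top W'b_j=(1-\kappa^2\chi_{ij})Z_{ij}\quad\text{for all }(i,j)\in\Omega^\circ. \tag{3.4}$$
*For this $A$, all atoms $a,b$ of the enlarged competitor satisfy $|a^\top W'b|\le1$.*

*Proof.* By (A2),
$$a^\top W'b=(\Pi\Gamma_I^\top a)^\top(Z+A)(\Pi'\Psi_J^\top b)+O(\epsilon), \tag{3.5}$$
where the error term does not depend on $A$. We claim that each atom $a$ is of one of two kinds:

- *negligible*: $\Pi\Gamma_I^\top a=O(\sqrt\kappa)$;
- *anchored* at some $i\in I\setminus L$: the atom is $a_i$ or is extra, and $\Pi\Gamma_I^\top a=\langle a,\gamma_i\rangle e_i+O(\tau)$.

Ambiguous atoms are negligible by Lemma 3.5. The atoms $a_i$ with $i\notin I$ are negligible by (D2) and the bound $\|h_i\|^2\le3\kappa$. Any other atom satisfies $\Gamma_I^\top a=\langle a,\gamma_i\rangle e_i+O(\tau)$ for some $i\in I$, and is either $a_i$ or extra. It is negligible if $i\in L$ and anchored otherwise. This proves the claim.

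Moreover, $a_i$ is anchored at $i$ for every $i\in I\setminus L$. Indeed, $\langle e_i,\Pi\Gamma_I^\top a_i\rangle\ge\sigma_i-K\tau>\tau$, so $a_i$ is not ambiguous. The same statements hold for $\Psi'$.

By (3.2) and (3.5), the left side of (3.4) is an affine function of $A$. Its constant term is $Z_{ij}+O(\kappa)$, and its linear part is $A_{ij}+O(\kappa\|A\|_\infty)$. The system therefore has a solution with $\|A\|_\infty=O(\kappa)$.

It remains to check feasibility. If $a$ or $b$ is negligible, then $a^\top W'b=O(\sqrt\kappa)$. If they are anchored at $i$ and $j$, then
$$a^\top W'b=\langle a,\gamma_i\rangle\langle b,\psi_j\rangle(Z+A)_{ij}+O(\tau). \tag{3.6}$$
This is $O(\tau)$ when $(i,j)\notin\Omega$. When $(i,j)\in\Omega$, there are three cases.

1. If $(a,b)=(a_i,b_j)$, then (3.4) applies, and $|Z_{ij}|\le1$.
2. If one of the atoms is extra and $\chi_{ij}=0$, then (3.6) has absolute value at most $3/4+O(\kappa)$.
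3. If $\chi_{ij}=1$, we use $|\langle a,\gamma_i\rangle\langle b,\psi_j\rangle|\le\sigma_i\sigma_j'$. Comparing (3.6) for $(a,b)$ and for $(a_i,b_j)$ gives
$$|a^\top W'b|\le|a_i^\top W'b_j|+O(\tau)\le1-\kappa^2+O(\kappa^3)\le1 .\qquad∎$$

We now evaluate the dual bound. The errors are collected in
$$\delta_t=\kappa\Big(\sum_{i\in I_t}\beta_i+\sum_{j\in J_t}\beta_j'\Big)+\kappa^2\sum_{(i,j)\in\Omega_t}\chi_{ij}+\eta_t+k_t .$$

**Lemma 3.7.** *For each $t$,*
$$\frac{f_t(\Gamma',\Psi')-f_t(\Gamma,\Psi)}\lambda\ge\sum_{i,j}|c_{ijt}|(\beta_i+\beta_j')-\sum_{i,j}c_{ijt}\big(h_i^\top W_t\psi_j+\gamma_i^\top W_th_j'\big)-O(\delta_t).$$

*Proof.* By Lemma 3.6 we may use (2.1). Let $\xi_{ij}=\gamma_i^\top(W'-W)\psi_j$, so that $\langle W'-W,X\rangle=\sum_\Omega c_{ij}\xi_{ij}$. Dividing (3.4) by $\sigma_i\sigma_j'$ gives, on $\Omega^\circ$,
$$\xi_{ij}=\Big(\frac{1-\kappa^2\chi_{ij}}{\sigma_i\sigma_j'}-1\Big)Z_{ij}-h_i^\top W'\psi_j-\gamma_i^\top W'h_j'-h_i^\top W'h_j'. \tag{3.7}$$
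By (A2), $W'$ is within $\epsilon$ of $\Gamma_I\Pi(Z+A)\Pi'\Psi_J^\top$. Hence
$$\begin{aligned}W'^\top h_i&=O(\|w_i\|+\epsilon\|h_i\|),\qquad W'h_j'=O(\|w_j'\|+\epsilon\|h_j'\|),\\ h_i^\top W'h_j'&=O(\|w_i\|\|w_j'\|+\epsilon\|h_i\|\|h_j'\|).\end{aligned} \tag{3.8}$$

*The quadratic term of (2.1).* Each index occurs in at most $K$ pairs of $\Omega$, and $\beta_i,\beta_j'\le\kappa$. So (3.7) and (3.8) give $\sum_{\Omega^\circ}\xi_{ij}^2=O(\delta_t)$.

The matrix $E-A=\Pi(Z+A)\Pi'-(Z+A)$ has rank at most $k_t$ and norm $O(1)$, so $\|E-A\|_F^2=O(k_t)$. Thus the restriction of $\xi$ to $\Omega^\circ$ equals the Gram matrix on $\Omega^\circ$ applied to $A$, up to an error of Euclidean norm $O(\sqrt{k_t})$. That Gram matrix is within $O(\epsilon)$ of the identity. It follows that $\|A\|_F^2$, $\|E\|_F^2$ and $\lambda\|W'-W\|_F^2$ are all $O(\delta_t)$.

*The linear term of (2.1).* Multiply (3.7) by $c_{ij}$ and sum over $\Omega^\circ$. We have $c_{ij}Z_{ij}=|c_{ij}|$ and
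$$\frac{1-\kappa^2\chi_{ij}}{\sigma_i\sigma_j'}-1\ge\beta_i+\beta_j'-2\kappa^2\chi_{ij}.$$
By (3.8), the terms $h_i^\top W'h_j'$ contribute $O(\delta_t)$. Replacing $W'$ by $W$ in the terms $h_i^\top W'\psi_j$ costs at most
$$K\sum_\Omega|w_i^\top E\Psi_J^\top\psi_j|\le K^2\sqrt{\eta_t}\,\|E\Psi_J^\top\Psi_J\|_F=O(\delta_t),$$
and the same bound holds for the terms $\gamma_i^\top W'h_j'$. Finally, $\Omega\setminus\Omega^\circ$ has at most $Kk_t$ pairs. Each contributes $O(1)$ to $\sum c_{ij}\xi_{ij}$ and to the two sums in the statement. ∎

**Proof of Theorem 3.3.** Lemmas 3.4 and 3.5 give
$$\sum_tk_t=O\big(\epsilon^2\tau^{-8}(D+N)\big)=O\big(\kappa^2(D+N)\big).$$
By (D1), the first two terms of $\delta_t$ sum to at most $K\kappa D$ and $K^2\kappa^2N$. Hence $\sum_t\delta_t=O(\kappa D+\kappa^2N)$.

Now sum Lemma 3.7 over $t$. By (A1), the first sum totals at least $D/K$. Since $h_i\perp\gamma_i$ and $h'_j\perp\psi_j$, the second totals
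$$\sum_i\langle h_i,g_i\rangle+\sum_j\langle h_j',g_j'\rangle\le\sqrt{3D\mathcal E}\le\frac{3D}{8K}+2K\mathcal E .$$
Adding $\kappa^{3/2}$ times (3.3), we obtain, for $p$ large,
$$\begin{aligned}\frac{F(\Gamma',\Psi')-F(\Gamma,\Psi)+\sum_l\pi_l(r_l'-r_l)}{\lambda}&\ge\Big(\frac5{8K}-O(\sqrt\kappa)\Big)D+\big(\kappa^{3/2}-O(\kappa^2)\big)N-2K\mathcal E\\&\ge\frac D{8K}+\frac{\kappa^{3/2}N}2-2K\mathcal E .\end{aligned}$$
This proves (3.1). If $\mathcal E=0$, equality forces $D=N=0$. Then every atom of the candidate occurs in the competitor up to sign, and there are no other atoms. ∎

**Corollary 3.8.** *Under the hypotheses of Theorem 3.3, $F(\Gamma,\Psi)-2K\lambda\mathcal E$ is a lower bound for the minimum of (1.2) at sizes $r_1,r_2$. If the candidate is stationary, it is the unique global minimizer up to signed permutations.*

For $V=r_2=1$ and $\Psi=1$, conditions (D2) and (D3) on $\Psi$ are empty, and (D1) asks for codes with at most $K$ nonzeros. The corollary is then a certificate for the classical problem (1.1).

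Condition (D3) cannot be dropped. Take $\Gamma=\mathrm{Id}_2$, $\Psi=1$, $\lambda=1$ and the two samples $(2,\pm2)^\top$. This candidate is stationary and satisfies the other conditions with $K=2$ and $\epsilon=0$. Its value is $6$, whereas rotating $\Gamma$ by $45^\circ$ gives $4\sqrt2-1$.

## 4. Algorithm for finding a certified global minimum

### 4.1. Local descent and global optimality check

The certificate can be attached to any descent method. We analyze the following one. Given $x=(\Gamma,\Psi)$, compute the codes. Stop if $x$ passes the test of Theorem 3.3 and the gap bound is below the required tolerance. Otherwise, replace all atoms simultaneously by the normalizations of
$$\sum_{t,j}\big(c_{ijt}^2\gamma_i+\lambda c_{ijt}W_t\psi_j\big)\qquad\text{and}\qquad\sum_{t,i}\big(c_{ijt}^2\psi_j+\lambda c_{ijt}W_t^\top\gamma_i\big). \tag{4.1}$$
This is a parallel version of the atom update in [17]. We denote the new pair by $\mathcal Tx$.

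### 4.2. Convergence on sparse data

Theorem 3.3 holds for arbitrary data. To show that its test is passed at the optimum, consider data of the form
$$S_t=\Gamma^0B_t\Psi^{0\top}+E_t .$$
Let $n=r_1+r_2$ and $2\le K\le n$, and assume the following.

- **(M1)** The pair $x^0=(\Gamma^0,\Psi^0)$ and the supports $\Omega_t$ of the $B_t$ form a fixed $(K,\zeta)$-design, with $m_1,m_2\ge\zeta^{-2}\log n$.
- **(M2)** $\lambda\ge1/K$. The nonzeros of the $B_t$ have fixed magnitudes in $[\lambda+1/K,\,K]$ and independent uniform signs.
- **(M3)** The noise may be adversarial, subject to $\|E_t\|\le\zeta$, $\|\sum_tE_tE_t^\top\|\le\zeta^2m_1$ and $\|\sum_tE_t^\top E_t\|\le\zeta^2m_2$.

For a pair $h=(H,H')$, put
$$\|h\|=\max(\|H\|,\|H'\|),\qquad |h|^2=m_1\|H\|_F^2+m_2\|H'\|_F^2 .$$
Let $\mathcal B(\rho)$ be the set of pairs with unit-norm atoms and $\|x-x^0\|\le\rho$.

**Theorem 4.1.** *There is an absolute constant $p'$ with the following property. Assume (M1)–(M3) with*
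$$\zeta\le\exp\big(-p'\sqrt{\log n\,\log K}\big).$$
*With probability at least $1-n^{-10}$, problem (1.2) at sizes $r_1,r_2$ has a global minimizer $x^*\in\mathcal B(\sqrt\zeta)$, unique up to signed permutations. On the same event, for every $x_0\in\mathcal B(\zeta)$, the iterates $x_k=\mathcal T^kx_0$ converge to $x^*$. The iterates and their limit satisfy the hypotheses of Theorem 3.3 with $2K$ in place of $K$, and*
$$\mathcal E(x_k)\le\zeta^{2k/3}\sum_t|\Omega_t| .$$

The proof rests on the following estimates, which are established in Appendix A.

**Proposition 4.2.** *Assume (M1)–(M3). There is a number $\Lambda=K^c$, with $c\ge1$ absolute, such that the following hold with probability at least $1-n^{-10}$, for all $\zeta\le\rho\le1/\Lambda$ and all $x,y\in\mathcal B(\rho)$:*

1. *$x$ is $(2K,\Lambda\rho)$-admissible, and its codes have supports $\Omega_t$;*
2. *$\mathcal Tx\in\mathcal B(\Lambda\rho)$;*
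3. *$|\mathcal Tx-\mathcal Ty|\le\Lambda\rho\,|x-y|$;*
4. *$\mathcal E(x)\le\Lambda|\mathcal Tx-x|^2$.*

**Proof of Theorem 4.1.** The map $\mathcal T$ may expand the spectral norm, but it contracts $|\cdot|$ much faster. We have $\zeta\le K^{-p'}$. So, for $p'$ large, the contraction factor on $\mathcal B(\sqrt\zeta)$ is at most $\zeta^{1/3}$.

By (D1), $m_lr_l\le\sum_t|\Omega_t|\le K^2m_lr_l$ for $l=1,2$. Therefore
$$\|h\|\le\frac{|h|}{\sqrt{\min(m_1,m_2)}}\le2K\sqrt n\,\|h\| .$$
Also $\|x_1-x_0\|\le2\Lambda\zeta$. As long as $x_0,\dots,x_k\in\mathcal B(\sqrt\zeta)$, it follows that
$$\|x_{k+1}-x_k\|\le4K\Lambda\sqrt n\,\zeta^{1+k/3}. \tag{4.2}$$

Let $k_0=\lfloor\log(1/\zeta)/(3\log\Lambda)\rfloor$. Part 2 of the proposition gives $x_k\in\mathcal B(\zeta^{2/3})$ for $k\le k_0$. For $p'$ large,
$$\zeta^{k_0/3}\le\exp\Big(-\frac{\log^2(1/\zeta)}{18\log\Lambda}\Big)\le n^{-3}.$$
The right sides of (4.2) for $k\ge k_0$ thus sum to at most $\zeta^{2/3}$. By induction, the iterates remain in $\mathcal B(\sqrt\zeta)$ and converge to a fixed point $x^*$.

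Part 4 gives $\mathcal E(x^*)=0$. It also gives the stated decay, since $|x_1-x_0|^2\le8\Lambda^2\zeta^2\sum_t|\Omega_t|$. Finally, $\Lambda\sqrt\zeta\le(2K)^{-13p}$ for $p'$ large, so part 1 and Corollary 3.8 apply. ∎

## 5. Application to data with random supports

Fix $\nu\in(0,1)$ and $K_0\ge2$, and let $r_1=r_2=r\to\infty$. Suppose that $\Gamma^0$ and $\Psi^0$ have unit-norm atoms in general position, spectral norm at most $K_0$, and coherence at most $\mu$. Let each pair belong to $\Omega_t$ independently with probability $s/r^2$. Assume that (M2) holds with $K_0$ conditionally on the supports, that $E_t=0$, and that
$$1\le s\le r^{1-\nu},\qquad s\mu^2\le r^{-\nu},\qquad r^{1+\nu}/s\le T\le r^{10}.$$

**Corollary 5.1.** *Given the data, the parameters above and $\delta\in(0,1/2)$, an algorithm using $\operatorname{poly}(r,G,V)\log(1/\delta)$ real arithmetic operations does the following with probability $1-o(1)$. It returns dictionaries with $r$ atoms each, together with a certificate that their value is within $\delta$ of the global minimum of (1.2).*

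*Proof.* Put $d=s/r$ and $\zeta=r^{-\nu/3}$. Chernoff and union bounds give the following, simultaneously, with probability $1-o(1)$.

- Every row and column of every $\Omega_t$ has at most $\lceil12/\nu\rceil$ elements, and $|\Omega_t|\le2s+100\log r$.
- Each $i$ lies in $(1+o(1))Td$ of the sets $I_t$. In $(1+o(1))Td$ of these samples, row $i$ has an entry that is alone in its column.
- Any two indices lie together in at most $2Td^2+100\log r$ of the sets $I_t$.

The last two statements also hold with rows and columns exchanged. Hence (M1) holds with a constant $K$, and Theorem 4.1 applies for large $r$. In $\mathcal B(\sqrt\zeta)$, the codes are obtained by thresholding $\Gamma^\top S_t\Psi$ and solving a linear system (Appendix A). It remains to find a starting point.

We recover $x^0$ by intersecting subspaces, an idea from sparse component analysis [1, 9]. Since $r=\|\Gamma^0\|_F^2\le GK_0^2$, and similarly for $V$, any $2\max_t|\Omega_t|$ atoms of either dictionary are linearly independent. So the column space of $S_t$ is $\Gamma^0\operatorname{range}(B_t)$. Moreover, a vector that lies in several of these column spaces is a combination of the atoms common to all the corresponding sets $I_t$.

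Let $k=\lceil2/\nu\rceil$. Compute all intersections of $k$ column spaces, and retain those that are lines contained in more than $Td/2$ column spaces. By (D3), each retained line is spanned by an atom.

Conversely, fix $i$. Draw $k$ samples independently from those in which row $i$ has an entry alone in its column. All their column spaces contain $\gamma_i^0$. The probability that their sets $I_t$ share another index is at most $r(2\zeta^2)^k<1$. So the line spanned by $\gamma_i^0$ is retained.

Row spaces give $\Psi^0$ in the same way. We now iterate (4.1) from $x^0$ and apply Corollary 3.8. ∎

For example, normalized Gaussian dictionaries with bounded ratios $r/G$ and $r/V$ satisfy the assumptions with high probability for $s=r^{1-2\nu}$ and $\nu<1/2$. Then $T=\lceil r^{3\nu}\rceil$ signals suffice, although there are $r^2$ product atoms. For every allowed $s$, the smallest permitted sample size is within a factor $r^\nu$ of $r/s$. With $T=o(r/s)$, most atoms would not occur in the data at all.

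## 6. Conclusion

Global optimality in classical and separable dictionary learning can be verified at a prescribed size, by a deterministic test applied to the output of any solver. The proof matches a competitor with the candidate, counts the samples on which its unmatched atoms can be useful, and removes their effect by low-rank changes to the dual variables. The same test certifies the dictionary sizes when atoms carry a price.

The test is sufficient but not necessary. The exponent $p$ would have to be reduced considerably for use on clinical data. Condition (D3) also requires that a typical signal use a small fraction of the atoms of each dictionary. We do not know an efficient certificate when every row of every code has many nonzeros.

## Appendix A

**Proof of Proposition 4.2.** Put $\bar Z_t=\operatorname{sign}B_t$ and $\bar C_t=B_t-\lambda\bar Z_t$. We give the estimates for the update of $\Gamma$; those for $\Psi$ are symmetric. At first we allow complex pairs $x$ with arbitrary column norms and $\|x-x^0\|\le\rho$. Here $\zeta\le\rho\le\rho_0$, where $\rho_0$ is a small fixed power of $1/K$. Transposes do not conjugate.

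*Step 1: the codes.* Define $C_t(x)$, supported on $\Omega_t$, by
$$(\Gamma^\top R_t\Psi)|_{\Omega_t}=\lambda\bar Z_t,\qquad R_t=S_t-\Gamma C_t\Psi^\top. \tag{A.1}$$
Estimate (3.2) holds at $x$ with $\epsilon=O(\rho)$. So the matrix of this linear system is $\mathrm{Id}+O(\rho)$ on both $\ell_\infty$ and $\ell_2$. Since $S_t-\Gamma B_t\Psi^\top=O(\rho)$, the solution is holomorphic in $x$ and satisfies
$$\|C_t-\bar C_t\|_\infty=O(\rho),\qquad R_t=\lambda\Gamma\bar Z_t\Psi^\top+O(\rho). \tag{A.2}$$

For real $x\in\mathcal B(\rho)$, it follows that $\operatorname{sign}C_t=\bar Z_t$, and that the entries of $\Gamma^\top R_t\Psi$ outside $\Omega_t$ are $O(\rho)$. Thus $C_t$ is the unique optimal code, $R_t=\lambda W_t$, and part 1 holds. Also $\|\Gamma^\top S_t\Psi-B_t\|_\infty=O(\rho)$, so thresholding at $\lambda$ finds $\Omega_t$.

*Step 2: bounds on the ball.* Let $\omega_i=\sum_{t,j}c_{ijt}^2$. The map $\mathcal T$ normalizes the columns of $\mathcal V=(\mathcal V_1,\mathcal V_2)$, where
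$$m_1\mathcal V_1(x)=\Gamma\operatorname{Diag}(\omega)+\sum_tR_t\Psi C_t^\top .$$
We will repeatedly use one consequence of (D1). If matrices $M_t=O(y)$ vanish outside the rows $I_t$, then
$$[M_1\ \cdots\ M_T]=O(y\sqrt{m_1}). \tag{A.3}$$
Together with (M3), this shows that the concatenations of the $C_t$ and of the $R_t$ have norm $O(\sqrt{m_1})$. Hence $\|\mathcal V(x)\|=O(1)$.

Let a dot denote the derivative in a direction $h=(H,H')$. Differentiating (A.1) gives
$$(\Gamma^\top\Gamma\dot C_t\Psi^\top\Psi)|_{\Omega_t}=\big(H^\top R_t\Psi+\Gamma^\top R_tH'-\Gamma^\top HC_t\Psi^\top\Psi-\Gamma^\top\Gamma C_tH'^\top\Psi\big)\big|_{\Omega_t}. \tag{A.4}$$
Differentiating $\mathcal V_1$ gives
$$\begin{aligned}m_1\dot{\mathcal V}_1={}&H\Big(\operatorname{Diag}(\omega)-\sum_tC_t\Psi^\top\Psi C_t^\top\Big)+\Gamma\operatorname{Diag}(\dot\omega)+\sum_tR_t\Psi\dot C_t^\top\\&+\sum_t\big(R_tH'-\Gamma C_tH'^\top\Psi-\Gamma\dot C_t\Psi^\top\Psi\big)C_t^\top .\end{aligned} \tag{A.5}$$

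Only $H_{I_t}$ and $H'_{J_t}$ enter (A.4). So $\sum_t\|\dot C_t\|_F^2=O(|h|^2)$. By Cauchy–Schwarz, $\|\dot\omega\|^2=O(m_1)\sum_t\|\dot C_t\|_F^2$. In the last sum of (A.5), only the columns $J_t$ of the parenthesis matter. Writing each sum as a product of concatenations, we find that every term of (A.5) has Frobenius norm $O(\sqrt{m_1}\,|h|)$. Thus $|\mathrm d\mathcal V(x)h|=O(|h|)$.

These bounds hold on a complex ball of radius $\rho_0$, and $1/\rho_0=O(1)$. The Schwarz lemma along complex lines through $x^0$ therefore yields
$$\|\mathcal V(x)-\mathcal V(x^0)\|=O(\rho),\qquad\big|(\mathrm d\mathcal V(x)-\mathrm d\mathcal V(x^0))h\big|=O(\rho|h|). \tag{A.6}$$

*Step 3: estimates at $x^0$.* In this step $x=x^0$. We use the matrix Bernstein inequality [22, Theorem 1.6]. It states that if $Y_t$ are independent centered $r\times r$ matrices with $\|Y_t\|\le M$, and both $\|\sum\mathbb EY_tY_t^\top\|$ and $\|\sum\mathbb EY_t^\top Y_t\|$ are at most $v$, then
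$$\mathbb P\Big(\Big\|\sum_tY_t\Big\|\ge y\Big)\le2r\exp\Big(-\frac{y^2}{2v+2My/3}\Big).$$

Take $M_t=\bar Z_t$ for all $t$, or $M_t=\bar C_t$ for all $t$. The matrix $M_t\Psi^\top\Psi\bar C_t^\top$ is supported on $I_t\times I_t$ and has norm $O(1)$. By (M2), its mean is diagonal, with entries $\sum_j(M_t)_{ij}\bar c_{ijt}$. We may take $v=O(m_1)$. Since $m_1\ge\zeta^{-2}\log n$, the sum over $t$ is within $O(\zeta m_1)$ of its mean. These two estimates and their counterparts for $\Psi$ hold together with probability at least $1-n^{-10}$. This is the only use of randomness.

We have $R_t=\lambda\Gamma\bar Z_t\Psi^\top+\Gamma(\bar C_t-C_t)\Psi^\top+E_t$ and $\|\bar C_t-C_t\|_\infty=O(\zeta)$. With (A.3) and (M3), this gives
$$\mathcal V_1(x^0)=\Gamma^0\Delta+O(\zeta),\qquad\sum_tC_t\Psi^\top\Psi C_t^\top=\operatorname{Diag}(\omega)+O(\zeta m_1), \tag{A.7}$$
where $\Delta$ is diagonal with entries between $K^{-2}$ and $O(1)$.

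Now let each column of $h$ be orthogonal to the corresponding atom of $x^0$. As in Lemma 3.4,
$$\sum_t\Big(\|\Gamma_{I_t}^\top H_{I_t}\|_F^2+\|\Psi_{J_t}^\top H'_{J_t}\|_F^2\Big)=O(\zeta^2|h|^2).$$
Substitute $R_t=\lambda\Gamma\bar Z_t\Psi^\top+O(\zeta)$ in (A.4). Each term then contains one of the two matrices in the last display, or a factor $O(\zeta)$. Hence $\sum_t\|\dot C_t\|_F^2=O(\zeta^2|h|^2)$.

The same observation applies to the terms of (A.5) that involve $H'$, and (A.7) controls the first term. So every term of (A.5) gains a factor $\zeta$ over Step 2, and
$$|\mathrm d\mathcal V(x^0)h|=O(\zeta|h|). \tag{A.8}$$

*Step 4: normalization.* Let $x,y\in\mathcal B(\rho)$, with $\rho$ below a sufficiently small fixed power of $1/K$. By (A.6) and (A.7), $\mathcal V_1(x)=\Gamma^0\Delta+O(\rho)$. Normalizing its columns multiplies it by a diagonal matrix $\Delta^{-1}+O(\rho)$, which proves part 2. On such matrices, normalization is $O(1)$-Lipschitz in each column.

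For unit vectors $u,v$ within $\rho$ of $\gamma_i^0$,
$$|\langle u-v,\gamma_i^0\rangle|=\big|\langle u-v,\gamma_i^0-\tfrac12(u+v)\rangle\big|\le\rho\|u-v\| .$$
So $x-y$ is within $\rho|x-y|$ of a direction covered by (A.8). Integrating $\mathrm d\mathcal V$ along the segment from $y$ to $x$ and using (A.6) proves part 3.

Finally, $\lambda g_i/m_1$ is the component of the $i$-th column of $\mathcal V_1(x)$ orthogonal to $\gamma_i$. Its norm is at most $O(1)$ times the change of $\gamma_i$ under $\mathcal T$. Since $\lambda\ge1/K$, part 4 follows. ∎

## References

[1] M. Aharon, M. Elad, A. Bruckstein, *On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them*, Linear Algebra Appl. 416 (2006).

[2] S. Arora, R. Ge, A. Moitra, *New algorithms for learning incoherent and overcomplete dictionaries*, arXiv:1308.6273.

[3] F. Bach, J. Mairal, J. Ponce, *Convex sparse matrix factorizations*, arXiv:0812.1869.

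[4] A. Bandeira, *A note on probably certifiably correct algorithms*, C. R. Math. 354 (2016). This is the source of the type of guarantee in Corollary 5.1: a certificate that is always valid and is found with high probability.

[5] B. Barak, J. Kelner, D. Steurer, *Dictionary learning and tensor decomposition via the sum-of-squares method*, arXiv:1407.1543.

[6] J. Cohen, N. Gillis, *Identifiability of complete dictionary learning*, arXiv:1808.08765.

[7] J.-J. Fuchs, *On sparse representations in arbitrary redundant bases*, IEEE Trans. Inform. Theory 50 (2004).

[8] Q. Geng, H. Wang, J. Wright, *On the local correctness of $\ell^1$ minimization for dictionary learning*, arXiv:1101.5672.

[9] P. Georgiev, F. Theis, A. Cichocki, *Sparse component analysis and blind source separation of underdetermined mixtures*, IEEE Trans. Neural Netw. 16 (2005).

[10] M. Ghassemi, Z. Shakeri, A. Sarwate, W. Bajwa, *Learning mixtures of separable dictionaries for tensor data: analysis and algorithms*, arXiv:1903.09284.

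[11] R. Gribonval, R. Jenatton, F. Bach, *Sparse and spurious: dictionary learning with noise and outliers*, arXiv:1407.5155.

[12] R. Gribonval, K. Schnass, *Dictionary identification: sparse matrix-factorisation via $\ell_1$-minimisation*, arXiv:0904.4774.

[13] B. Haeffele, R. Vidal, *Structured low-rank matrix factorization: global optimality, algorithms, and applications*, IEEE Trans. Pattern Anal. Mach. Intell. 42 (2020).

[14] S. Hawe, M. Seibert, M. Kleinsteuber, *Separable dictionary learning*, arXiv:1303.5244.

[15] C. Hillar, F. Sommer, *When can dictionary learning uniquely recover sparse data from subsamples?*, arXiv:1106.3616.

[16] L. Le, M. White, *Identifying global optimality for dictionary learning*, arXiv:1604.04942.

[17] J. Mairal, F. Bach, J. Ponce, G. Sapiro, *Online learning for matrix factorization and sparse coding*, J. Mach. Learn. Res. 11 (2010).

[18] E. Schwab, B. Haeffele, R. Vidal, N. Charon, *Global optimality in separable dictionary learning with applications to the analysis of diffusion MRI*, arXiv:1807.05595.

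[19] Z. Shakeri, A. Sarwate, W. Bajwa, *Identifiability of Kronecker-structured dictionaries for tensor data*, arXiv:1712.03471.

[20] D. Spielman, H. Wang, J. Wright, *Exact recovery of sparsely-used dictionaries*, arXiv:1206.5882.

[21] Y. Sun, K. Huang, *Global identifiability of overcomplete dictionary learning via $\ell_1$ and volume minimization*, ICLR (2025).

[22] J. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12 (2012).
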